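# On Hashing Stochastic Classifiers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic classifier can be made deterministic by replacing its coin flips with a hash of its input. Cotter, Narasimhan and Gupta proved that, for a pairwise independent hash, this changes aggregate metrics only slightly, provided that either the hashed clusters are light or the classifier is nearly deterministic. We give a three-paragraph proof of their theorem, with the same constants. The square of a binary prediction's residual is an affine function of that residual, so a single estimate controls both the bias and the variance. The same argument yields their guarantee for stochastic ensembles. We also show by example that the constants in the square-root term of the hashing bound cannot be lowered.

## 1 Introduction

Algorithms for training under fairness and other rate constraints commonly return stochastic classifiers [e.g. 1, 2]. These can be awkward to deploy, since two identical queries need not get the same answer. Cotter et al. [3] studied how to remove the randomness without disturbing the rates for which the classifier was trained. Their main result [3, Theorem 3] bounds the change in these rates when the coin flips are replaced by a pairwise independent hash. Its proof introduces a second, discretized classifier, and analyzes it through a long covariance calculation over pairs of examples.

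That is the only proof of the full statement that we know of, although there are several related results. Wu et al. [4] prove an analogue for locality-sensitive hashing, with a coarser variance bound in terms of the heaviest cluster. The arguments closest to ours write the error of a rounded predictor as a sum of separate contributions, one per instance, as in Larsen et al. [5], or one per cell of a partition, as in Noarov and Roth [6] and later work [7, 8]. We use this decomposition too. These analyses, and that of Blanc [9], work with fully independent seeds or with a higher order of independence, and apply correspondingly stronger concentration inequalities. Our tail bound is instead the classical combination of pairwise independence and Chebyshev's inequality [e.g. 10].

Our main contribution is a short, self-contained proof of the hashing theorem. Section 2.1 states the theorem, and Section 2.2 explains which steps of the original argument are no longer needed. The complete proof is Appendix A.1. We then make two smaller contributions, on which that proof does not depend. Section 2.3 checks that a more careful analysis could not improve the constants in the square-root term, and Section 3 recovers the *variable binning* theorem of [3] with no further calculation.

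## 2 Stochastic Classifiers

We use the setting of [3]. Instances come from a distribution $\mathcal{D}_x$ on a space $\mathcal{X}$, and labels lie in $\{0,1\}$. A *stochastic classifier* $f : \mathcal{X} \to [0,1]$ predicts $1$ on $x$ with probability $f(x)$. A *deterministic classifier*, marked with a hat, is one that takes only the values $0$ and $1$. All sets and functions are assumed measurable.

Classifiers are compared on $m$ *rate metrics*. The $i$th consists of a loss $\ell_i : \{0,1\} \times \{0,1\} \to \{0,1\}$ and a set $\mathcal{X}_{\ell_i} \subseteq \mathcal{X}$ of positive probability, and it may have its own conditional label distribution $\mathcal{D}_{y_i|x}$. We write $\Pr_i$ and $\mathbb{E}_i$ for probability and expectation when $x$ is drawn from $\mathcal{D}_x$ conditioned on $\mathcal{X}_{\ell_i}$, and $y$ from $\mathcal{D}_{y_i|x}$. The value of the metric on a classifier of either kind is:

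$$E_{\ell_i}(f) := \mathbb{E}_i\big[f(x)\,\ell_i(1,y) + (1-f(x))\,\ell_i(0,y)\big].$$

### 2.1 Hashing

The construction groups instances using a map $\pi : \mathcal{X} \to \mathcal{C}$ into a finite set of clusters, and hashes each cluster to a threshold. Let $\mu_{i,c} := \Pr_i\{\pi(x) = c\}$ be the mass of cluster $c$ under the $i$th metric. Sums over $c$ omit clusters of zero mass.

**Definition 1** (Pairwise Independence). *A family $\mathcal{H}$ of functions $h : \mathcal{C} \to [k]$ is* pairwise independent *if, when $h$ is drawn uniformly from $\mathcal{H}$, each $h(c)$ is uniform on $[k]$, and $h(c)$ and $h(c')$ are independent whenever $c \neq c'$.*

For $|\mathcal{C}| \geq 2$ this is equivalent to the definition in [3]. For a single cluster, it makes explicit the uniformity that is also used there.

**Theorem 1** (Cotter et al. [3, Theorem 3]). *Fix a stochastic classifier $f$, $m$ rate metrics, a clustering $\pi : \mathcal{X} \to \mathcal{C}$, a pairwise independent family $\mathcal{H}$ of functions $\mathcal{C} \to [k]$, and $\delta \in (0,1)$. Define:*

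$$\hat{f}_h(x) := \mathbf{1}\left\{ f(x) \geq \frac{2h(\pi(x)) - 1}{2k} \right\}, \qquad V_i := \sum_{c} \mu_{i,c}^2 \; \mathbb{E}_i\left[ \frac{1}{2k} + f(x)(1-f(x)) \,\middle|\, \pi(x) = c \right].$$

*If $h$ is drawn uniformly from $\mathcal{H}$, then with probability at least $1-\delta$, every $i \in [m]$ satisfies:*

$$\left| E_{\ell_i}(\hat{f}_h) - E_{\ell_i}(f) \right| < \frac{1}{2k} + \sqrt{\frac{m V_i}{\delta}}. \tag{1}$$

*Proof.* See Appendix A.1. □

### 2.2 Residuals: One Estimate Is Enough

The proof follows a single quantity, the residual $e = \hat{f}_h - f$. Since $\hat{f}_h^2 = \hat{f}_h$, we have at every instance:

$$e^2 = (1-2f)\,\hat{f}_h + f^2 = f(1-f) + (1-2f)\,e. \tag{2}$$

This is the familiar quadratic relation for a two-valued variable. It turns any bound on the mean of $e$ into a bound on its second moment. Both occurrences of $1/2k$ in Theorem 1 therefore come from the same estimate, and $f(1-f)$ is just the constant term of Equation 2. Also, a rate metric is affine in the prediction, as in the usual reduction to cost-sensitive classification [e.g. 1]. Its error is thus a weighted average of residuals, which we split by cluster *before* taking a variance.

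Together, these choices remove four stages of the proof in [3, Appendix B.3]:

1. **The auxiliary classifier.** The original rounds $f$ to a grid-valued $g$, observes that the two hash to the same classifier, and transfers the bias and variance bounds back from $g$ to $f$. We measure everything from $f$ itself.
2. **The calculation over pairs of examples.** The original expands two squared expectations over independent examples, splits according to whether their clusters agree, and recombines the terms into a covariance. We only need that the variances of pairwise independent variables add.
3. **The covariance bound.** The original applies Cauchy–Schwarz, refactors the resulting product of standard deviations, and then applies Jensen's inequality. We use $(\mathbb{E}X)^2 \leq \mathbb{E}X^2$ once.
4. **The case distinction on the loss.** We only need $|\ell_i(1,y) - \ell_i(0,y)| \leq 1$. In particular, our proof applies unchanged to losses with values in $[0,1]$.

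### 2.3 Lower Bound

Our proof bounds a variance by a second moment and finishes with a union bound, so it is natural to ask how much it gives away. In the worst case, the loss is asymptotically nothing.

**Proposition 1.** *Fix $m \geq 1$. For each prime $k$, there is an instance of Theorem 1 with $\delta = m/(k^2+m)$ in which some metric has error $1 - 1/2k$ with probability greater than $\delta$. On these instances, the right-hand side of Equation 1 tends to $1$ as $k \to \infty$. If the $1/2k$ in $V_i$ is replaced by $\alpha/k$, for a constant $\alpha \geq 0$, then it tends to $\sqrt{\alpha + 1/2}$.*

*Proof.* See Appendix A.2. □

Hence Theorem 1 becomes false if its square-root term is multiplied by a constant below $1$, or if the $1/2k$ inside that term is replaced by $\alpha/k$ with $\alpha < 1/2$.

## 3 Stochastic Ensembles

Suppose now that $f = \sum_{j=1}^n p_j \hat{g}_j$ is a mixture of deterministic classifiers $\hat{g}_j$ with probabilities $p_j$. The variable binning method of [3] divides $[0,1)$ into consecutive half-open intervals $I_1, \dots, I_n$ of lengths $p_1, \dots, p_n$. Given a score function $q : \mathcal{X} \to [0,1]$ and a shift $r_c$ for each cluster, it predicts $\hat{f}_r(x) := \hat{g}_j(x)$, where $I_j$ is the interval containing the fractional part of $q(x) + r_{\pi(x)}$.

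The original analysis of this method repeats the covariance calculation. Equation 2, however, holds for any binary prediction, so we only have to find the mean of the new residual.

**Theorem 2** (Cotter et al. [3, Theorem 4]). *Let $\delta \in (0,1)$, and draw the shifts $r_c$ uniformly from $[0,1)$ and pairwise independently. With probability at least $1-\delta$, every $i \in [m]$ satisfies:*

$$\left| E_{\ell_i}(\hat{f}_r) - E_{\ell_i}(f) \right| \leq \sqrt{\frac{m W_i}{\delta}}, \qquad \text{where } W_i := \sum_c \mu_{i,c}^2 \; \mathbb{E}_i\big[ f(x)(1-f(x)) \mid \pi(x) = c \big],$$

*with strict inequality whenever $W_i > 0$.*

*Proof.* See Appendix A.3. □

The inequality in [3] is written as strict in all cases, but when $W_i = 0$ both sides vanish almost surely.

## 4 Conclusions and Future Work

The guarantees for hashing and for variable binning both reduce to bounding the mean residual at a single instance. The quadratic identity then supplies the second moment, and pairwise independence sums it over the clusters.

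Proposition 1 shows that pairwise independence alone cannot give a uniformly smaller square-root term. Its example, though, places $f$ exactly on a threshold and uses a hash that is occasionally constant on a whole group. It would be useful to know which easily checked conditions on the classifier or the hash family give better tails without a longer seed.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

[2] A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. In *ALT*, 2019.

[3] A. Cotter, H. Narasimhan, and M. Gupta. On making stochastic classifiers deterministic. In *NeurIPS*, 2019.

[4] J. Wu, Y. Chen, and Y. Liu. Metric-fair classifier derandomization. arXiv:2206.07826, 2022.

[5] K. G. Larsen, O. Montasser, and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

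[6] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[7] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

[8] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

[9] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[10] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5(1):96–106, 1989.

[11] J. Aspnes. Notes on randomized algorithms. arXiv:2003.01902, 2020.

# Appendix

## A Proofs

### A.1 Hashing

*Proof of Theorem 1.* Let $e(x) := \hat{f}_h(x) - f(x)$. Exactly $\lfloor k f(x) + 1/2 \rfloor$ of the $k$ equally likely values of $h(\pi(x))$ give $\hat{f}_h(x) = 1$. This count is within $1/2$ of $kf(x)$, which gives the first bound below. The second follows from the first, because $e^2 = f(1-f) + (1-2f)e$ and $|1-2f| \leq 1$:

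$$\big|\mathbb{E}_h[e(x)]\big| \leq \frac{1}{2k}, \qquad\qquad \mathbb{E}_h\big[e(x)^2\big] \leq \frac{1}{2k} + f(x)(1-f(x)). \tag{3}$$

Fix $i$, and let $w(y) := \ell_i(1,y) - \ell_i(0,y) \in [-1,1]$. The error in the $i$th metric is:

$$\Delta_i := E_{\ell_i}(\hat{f}_h) - E_{\ell_i}(f) = \mathbb{E}_i[w(y)e(x)] = \sum_c \mu_{i,c} Z_c, \qquad Z_c := \mathbb{E}_i\big[w(y)e(x) \mid \pi(x) = c\big],$$

so $|\mathbb{E}_h[\Delta_i]| \leq 1/2k$ by Equation 3. Each $Z_c$ depends on $h$ only through $h(c)$, so the $Z_c$ are pairwise independent, and their variances add. Moreover, $Z_c^2 \leq \mathbb{E}_i[e(x)^2 \mid \pi(x) = c]$ by Jensen's inequality. Using Equation 3 again:

$$\mathrm{Var}_h(\Delta_i) = \sum_c \mu_{i,c}^2 \,\mathrm{Var}_h(Z_c) \leq \sum_c \mu_{i,c}^2 \,\mathbb{E}_h\big[Z_c^2\big] \leq \sum_c \mu_{i,c}^2 \,\mathbb{E}_i\Big[\mathbb{E}_h\big[e(x)^2\big] \,\Big|\, \pi(x) = c\Big] \leq V_i.$$

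Since $V_i > 0$, Chebyshev's inequality shows that $|\Delta_i - \mathbb{E}_h[\Delta_i]| \geq \sqrt{mV_i/\delta}$ has probability at most $\delta/m$. With probability at least $1-\delta$, none of these $m$ events occurs, and then $|\Delta_i| < 1/2k + \sqrt{mV_i/\delta}$ for every $i$. □

### A.2 Lower Bound

We adapt the standard example for the tightness of Chebyshev's inequality under pairwise independence, in which an all-zero seed makes all of the variables agree [e.g. 11, Section 5.1.2].

*Proof of Proposition 1.* Let $\mathcal{X} = \mathcal{C} = [m] \times \mathbb{Z}_k$, with $\mathcal{D}_x$ uniform, $\pi$ the identity, and $f \equiv 1/2k$. Let the $i$th metric be the positive prediction rate on $\{i\} \times \mathbb{Z}_k$, so that $\ell_i(\hat{y},y) = \hat{y}$. Draw $a_1, b_1, \dots, a_m, b_m$ independently and uniformly from $\mathbb{Z}_k$, and set:

$$h(i,t) := 1 + \big((a_i t + b_i) \bmod k\big).$$

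This family is pairwise independent: different values of $i$ use independent seeds, and for $t \neq t'$ the map $(a,b) \mapsto (at+b,\, at'+b)$ is a bijection of $\mathbb{Z}_k^2$.

If $a_i = b_i = 0$, then $\hat{f}_h = 1$ on all of $\{i\} \times \mathbb{Z}_k$, and the $i$th metric has error $1 - 1/2k$. Since $(1-k^{-2})^{-m} > 1 + m/k^2$, the probability that this happens for some $i$ is:

$$1 - (1-k^{-2})^m > \frac{m}{k^2+m} = \delta.$$

Each metric sees $k$ clusters of mass $1/k$. With $\alpha/k$ in place of the $1/2k$ in $V_i$, the right-hand side of Equation 1 therefore equals:

$$\frac{1}{2k} + \sqrt{\frac{k^2+m}{k^2}\left(\alpha + \frac{1}{2} - \frac{1}{4k}\right)}.$$

This tends to $\sqrt{\alpha + 1/2}$, and the unmodified bound is the case $\alpha = 1/2$. □

### A.3 Stochastic Ensembles

*Proof of Theorem 2.* Let $e(x) := \hat{f}_r(x) - f(x)$. The fractional part of $q(x) + r_{\pi(x)}$ is uniform on $[0,1)$, so it lies in $I_j$ with probability $p_j$. Thus $\mathbb{E}_r[e(x)] = 0$, and Equation 2 gives $\mathbb{E}_r[e(x)^2] = f(x)(1-f(x))$.

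On cluster $c$, the residual depends on $r$ only through $r_c$. The second paragraph of Appendix A.1, with these two moments in place of Equation 3, therefore gives $\mathbb{E}_r[\Delta_i] = 0$ and $\mathrm{Var}_r(\Delta_i) \leq W_i$. If $W_i = 0$, then $\Delta_i = 0$ almost surely. Otherwise, by Chebyshev's inequality, $|\Delta_i| \geq \sqrt{mW_i/\delta}$ has probability at most $\delta/m$. A union bound over $i$ finishes the proof. □
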